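# Near-optimality of static linear gains in the decentralised incremental stabilisation of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralised controllers for recurrent neural network models are usually static gains obtained from linear matrix inequalities (LMIs). This work determines, up to constants, how much that choice can lose. We consider networks in which every activation is Lipschitz and non-affine, and an unrestricted, unmeasured input reaches every neuron. Each local controller has at most $m$ inputs and reads at most $\nu$ subsystems, and each subsystem is read by at most $\nu$ controllers. For fixed activations, one LMI gives a static gain whose incremental convergence rate and overshoot are within a factor $O(\sqrt{\log(2m\nu)})$ of those of any causal controller. The competitor may be nonlinear and dynamic, and may receive the whole state after one step. The factor does not depend on the number of subsystems, the number of neurons or the coupling strength, and its order is optimal for the rate. For decentralised single-input $\tanh$ subsystems, the rate factor is less than 13.

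## I. INTRODUCTION

Recurrent neural network (RNN) models are convenient for control because their incremental input-to-state stability ($\delta$ISS) can be certified by a structured Lyapunov inequality [2], [3]. Ravasio, Farina and Ballarino [1] use this fact to build a decentralised tube-based model predictive controller (MPC) for input-coupled RNNs. They compute local static gains and then check the collective closed loop centrally. They leave open both state couplings and the distributed computation of the design.

These conditions are only sufficient. When they fail, the designer cannot tell whether the plant is at fault, or whether nonlinear feedback, memory or signalling through the plant would have succeeded. The sharp LMIs of [4] characterise quadratic certificates, and do not make this comparison.

Decentralised control theory gives little reason to expect a favourable answer. Nonlinear strategies can outperform linear ones [5], by an unbounded ratio [6], and the design of bounded decentralised static gains is NP-hard [7]. Even centralised robust stabilisation may need nonlinear or dynamic feedback [8], [9]. The positive results rely on special structure, such as quadratic invariance [10], positivity [11] or static quadratic teams [12], [13]. Constant-factor guarantees are known for particular problems, such as Witsenhausen's [14].

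We show that the activations themselves provide enough structure. A disturbance can change the slope of each neuron at each step, and a suitable choice of slopes neutralises most of what any controller could gain over a linear one. For Lipschitz non-affine activations and a disturbance reaching every neuron, we prove the following.

1. If any admissible controller achieves a given incremental rate and overshoot, a static gain computed from one LMI achieves them up to a factor independent of the network size (Theorem 2). State and input couplings are arbitrary.
2. If the actuators act locally, gains that read only neighbouring states have the same guarantee against centralised controllers (Corollary 3).
3. The LMI can be solved on neighbourhoods and the solutions averaged, with arbitrarily small loss and no central check (Proposition 4).
4. The order $\sqrt{\log(2m\nu)}$ of the rate factor is optimal, and identity activations cannot be allowed (Theorem 5).

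To our knowledge, no size-independent comparison with all decentralised controllers was available for this model class.

The proof borrows several ideas. Turning a semidefinite dual solution into a Gaussian prior, against which nonlinear decisions do not help, comes from team theory [12], [13]. Randomised rounding with a logarithmic loss appears in [15]. Gaussian truncation is classical in proofs of Grothendieck's inequality. Without control inputs, a constant-factor converse for diagonal certificates is essentially contained in Grothendieck–Krivine theory for Banach lattices (see [16]). The new ingredients are a decomposition of arbitrary local strategies, which removes the dependence on dimension, and a disturbance that repeats the static argument against controllers with memory.

Section II states the problem and Section III the main result. Section IV gives the local design, Section V the extremal networks, and Section VI the conclusions. Proofs are in the Appendix.

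### Preliminaries

The $r$-th entry of a vector $v$ is $v^{(r)}$, and the entries of a matrix $D$ are $D^{(l,r)}$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|v\|_P^2=v^\top Pv$. Logarithms are natural unless a base is shown. A class $\mathcal K$ function is continuous, strictly increasing and zero at zero. We use two classical results.

*Grothendieck's inequality* [16]. There is a constant $K_G<1.783$ such that, for every real matrix $D$ and all vectors $u_l,v_a$ in the unit ball of a real Hilbert space,
$$\sum_{l,a}D^{(l,a)}\langle u_l,v_a\rangle\le K_G\max_{\epsilon^{(a)}=\pm1}\|D\epsilon\|_1 .$$

*Auerbach's lemma* [17]. Every finite-dimensional normed space has a basis of unit vectors whose biorthogonal functionals have norm one.

## II. PROBLEM STATEMENT

### A. Plant and information pattern

The plant is
$$x(k+1)=f\big(Ax(k)+Bu(k)+w(k)\big),\tag{1}$$
where $f$ acts element-wise. The state $x\in\mathbb R^n$ and the input $u\in\mathbb R^{n_u}$ are split into blocks $x_i$ and $u_i$, $i\in\mathcal M=\{1,\dots,M\}$. We call the entries of $x$ neurons. The matrices $A$ and $B$ are arbitrary, and the input-coupled models of [1] are those with block-diagonal $A$.

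The signal $w(k)\in\mathbb R^n$ is unrestricted and is unknown when $u(k)$ is chosen. This is the channel with respect to which the conditions of [1] certify $\delta$ISS.

**Assumption 1.** Each activation $f^{(r)}$ is globally Lipschitz and not affine.

Let $a_r<b_r$ be the infimum and supremum of the difference quotients of $f^{(r)}$. Define
$$\lambda_r=\max\{|a_r|,|b_r|\},\qquad W=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \chi=\max_r\frac{2\lambda_r}{b_r-a_r}.$$
For $\tanh$, ReLU and the logistic function, $\chi=2$.

Controller $j$ reads the current state of the subsystems in a set $\mathcal I_j\subseteq\mathcal M$. Let $\mathbb K$ be the space of gains $K$ with $K_{ji}=0$ for $i\notin\mathcal I_j$.

**Assumption 2.** The integers $m,\nu\ge1$ are such that each $u_j$ has at most $m$ entries, each $\mathcal I_j$ has at most $\nu$ elements, and each subsystem belongs to at most $\nu$ of the sets $\mathcal I_j$.

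Decentralised control corresponds to $\mathcal I_j=\{j\}$ and $\nu=1$.

### B. The competing controllers

Incremental stability compares two copies $(x,u)$ and $(\hat x,\hat u)$ of (1) driven by the same $w$. Write $\Delta x=x-\hat x$ and $\Delta u=u-\hat u$.

**Definition 1.** A law is *admissible* if $(u_j(k),\hat u_j(k))$ is a deterministic function of $k$ and of

- the states and inputs of both copies of the whole network up to time $k-1$, and $w$ up to time $k-2$;
- the local data $x_i(k)$, $\hat x_i(k)$ and $w_i(k-1)$ for $i\in\mathcal I_j$.

No regularity or bound on memory is imposed. The class contains every causal feedback respecting the pattern, applied to both copies. It also contains tube laws $u_j=\hat u_j+\kappa_j(x_j,\hat x_j)$ along a given nominal input, when $j\in\mathcal I_j$.

**Definition 2.** An admissible law has *rate* $\rho\in(0,1]$ and *overshoot* $\alpha\in\mathcal K$ if there is $s_0>0$ such that
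$$\|(\Delta x(k),\Delta u(k))\|\le\alpha(\|\Delta x(0)\|)\,\rho^k\qquad\text{for all }k\ge0,\tag{2}$$
for every $w$ and all initial states with $\|\Delta x(0)\|\le s_0$. If $\alpha(s)=\gamma s$, we say that the overshoot is $\gamma$.

Rate $1$ only asks that nearby trajectories stay close.

If the activations are monotone and $B$ has full column rank, the bound on $\Delta u$ follows from the bound on $\Delta x$, with another $\alpha$. Indeed, $w(k)$ can place the second copy where every activation has nonzero derivative. There, a small $\Delta x(k+1)$ forces a proportionally small $A\Delta x(k)+B\Delta u(k)$. In this case every admissible feedback that gives $\delta$ISS has rate $1$, even if it is discontinuous.

## III. THE LINEAR DESIGN AND ITS NEAR-OPTIMALITY

### A. The design LMI

For $\rho,\gamma>0$, let $\mathrm{LMI}(\rho,\gamma)$ be the problem of finding a diagonal $Q$ and $L\in\mathbb K$ such that
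$$\begin{bmatrix}Q&N^\top\\ N&\operatorname{diag}(Q,I)\end{bmatrix}\succ0,\qquad Q\succ\gamma^{-2}I,\qquad\text{where } N=\begin{bmatrix}\rho^{-1}W(AQ+BL)\\ Q\\ L\end{bmatrix}.\tag{3}$$
Set $P=Q^{-1}$, $K=LQ^{-1}\in\mathbb K$ and $A_K=A+BK$. By a Schur complement, (3) is equivalent to
$$\rho^{-2}(WA_K)^\top P(WA_K)+I+K^\top K\prec P\prec\gamma^2I .\tag{4}$$

Let $\rho_{\rm LMI}$ be the infimum of the $\rho$ for which (3) is feasible for some $\gamma$. By rescaling $P$, it is also the infimum of the $\rho$ such that $(WA_K)^\top P(WA_K)\prec\rho^2P$ for some diagonal $P\succ0$ and some $K\in\mathbb K$.

The next statement is the known sufficient condition of [2], with constants made explicit.

**Proposition 1.** Let Assumption 1 hold and let (3) be feasible. Under $u=Kx$, any two trajectories, with disturbances differing by $\Delta w$, satisfy
$$\|(\Delta x(k),\Delta u(k))\|\le\gamma\rho^k\|\Delta x(0)\|+\gamma\sum_{t<k}\rho^{k-1-t}\|W\Delta w(t)\|.$$
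In particular, the closed loop is $\delta$ISS if $\rho<1$.

### B. Main result

Define
$$\Gamma=\Gamma(m,\nu)=4\sqrt{\log(12\,m\,\nu^5)} .$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that some admissible law has rate $\rho\in(0,1]$. Then:

1. $\rho_{\rm LMI}\le\chi\Gamma\rho$;
2. if the overshoot of the law is the constant $\gamma$, then $\mathrm{LMI}(3\chi\Gamma\rho,\,2\Gamma\gamma)$ is feasible.

The theorem can be read as a bound on the stabilisability margin. Replace $A$ by $cA$ with $c>0$, which multiplies $\rho_{\rm LMI}$ by $c$. Let $c_*$ be the supremum of the $c$ for which some admissible law has rate $1$. Then
$$\frac1{\rho_{\rm LMI}}\le c_*\le\frac{\chi\Gamma}{\rho_{\rm LMI}}.$$
For decentralised single-input subsystems with $\tanh$ or ReLU activations, $\chi\Gamma=8\sqrt{\log12}<12.7$. This holds for any number of subsystems of any size.

The competitor knows the whole past of the network. Hence broadcasting all states with one step of delay also gains at most these factors. With local actuators, even instantaneous broadcasting gains no more.

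**Corollary 3.** Let Assumptions 1 and 2 hold. Suppose that $B$ is block diagonal and that $\mathcal I_j\supseteq\{j\}\cup\{i:A_{ji}\ne0\}$ for all $j$. Then Theorem 2 holds, with the same $\mathbb K$ and $\Gamma$, even if every competing controller knows all of $x(k)$, $\hat x(k)$ and $w(k-1)$ at time $k$.

## IV. SYNTHESIS WITHOUT A CENTRAL UNIT

### A. Local problems

Group the rows and columns of $N$ by subsystem. The block $N_{li}$ involves only the variables $Q_i$ and $L_{\cdot i}$, the $i$-th block column of $L$. Join two distinct subsystems $i$ and $l$ if $N_{li}$ or $N_{il}$ is not identically zero. Let $d_{\rm G}\ge1$ bound the degree of this graph, and let $V(R)$ be the largest number of nodes in a ball of radius $R$.

Fix $\rho\in(0,1]$, $\gamma>1$ and $\eta>1$. Define $b>0$ by
$$4(e^b-1)\,d_{\rm G}\gamma^2=\eta-1,$$
and let $R$ be the smallest integer such that $V(R)e^{-bR}\le1/2$. We always have $R\le\lceil b^{-1}\log(2M)\rceil$. On families of graphs with a common subexponential growth bound, such as lattices, $R$ is bounded independently of $M$.

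### B. Offline design procedure

*Step 1.* Each subsystem $c$ solves (3) restricted to the rows and columns of the subsystems within distance $R$ of $c$. Denote its solution by $(Q^c,L^c)$.

*Step 2.* Each subsystem $i$ forms weights $\omega_i(c)$, summing to one over $c$, proportional to $\max\{e^{-b\operatorname{dist}(i,c)}-e^{-bR},0\}$.

*Step 3.* It sets $Q_i=\sum_c\omega_i(c)Q_i^c$, $L_{\cdot i}=\sum_c\omega_i(c)L^c_{\cdot i}$ and $K_{\cdot i}=L_{\cdot i}Q_i^{-1}$.

Averaging against slowly varying weights is the idea behind Yu's property A [18].

**Proposition 4.** Let Assumptions 1 and 2 hold.

1. If all problems in Step 1 are feasible, then $K$ and $\eta^2Q^{-1}$ satisfy (4) with parameters $(\eta\rho,\eta\gamma)$.
2. If one of them is infeasible, then no admissible law has rate $\rho/(3\chi\Gamma)$ and overshoot $\gamma/(2\Gamma)$.

Consider the setting of [1] under Assumption 1, and let $\eta\rho<1$. In the first case, both $W A_K$ and its diagonal blocks are contractions in the weighted norms. The collective and local $\delta$ISS requirements of [1, Assumption 5] therefore hold by construction. Nonemptiness of the tightened constraint sets must still be checked locally.

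## V. CASE STUDY: EXTREMAL NETWORKS

### A. Dependence on the number of inputs

Let $m\nu\ge2$, $d=\lfloor\log_2(m\nu)\rfloor$ and $\rho\in(0,1]$. Subsystem 1 has neurons indexed by $(\theta,a)\in\{\pm1\}^d\times\{1,\dots,d\}$. There is one scalar input $u^{(T)}$ for each $T\subseteq\{1,\dots,d\}$ with $|T|\ne1$. Define $S$ by $(Sx)^{(a)}=\sum_\theta x^{(\theta,a)}$, and set
$$(Ax+Bu)^{(\theta,a)}=\rho\,2^{-d}\Big(\theta^\top Sx+\sum_{|T|\ne1}u^{(T)}\prod_{a'\in T}\theta^{(a')}\Big).\tag{5}$$

Distribute the inputs among $\nu$ subsystems, at most $m$ to each. Subsystems $2,\dots,\nu$ have one neuron each, with zero rows in $A$ and $B$, and $\mathcal I_j=\{1,j\}$. All activations satisfy Assumption 1 with $\lambda_r=1$. This network is input-coupled and satisfies Assumption 2.

### B. Dependence on the activations

For $\delta\in[0,1]$, take two scalar subsystems with $\mathcal I_j=\{j\}$ and
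$$A=I_2,\qquad B=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad [a_r,b_r]=[1-2\delta,1].\tag{6}$$
Here $\chi=1/\delta$, and $\delta=0$ corresponds to identity activations.

**Theorem 5.**

1. For network (5), a memoryless tube law has rate $\rho$ and constant overshoot, whereas $\rho_{\rm LMI}\ge\rho\sqrt d$. If a static linear gain of any sparsity has rate $\rho'$, then $\rho'\ge\rho\sqrt d/(6.31\chi)$.
2. For network (6), $\rho_{\rm LMI}\ge1$, whereas an admissible law has rate $\delta$ if $\delta>0$. If $\delta=0$, the same law gives $\Delta x(k)=0$ for $k\ge2$, and no gain in $\mathbb K$ is stabilising.

Thus, for fixed activations with unit Lipschitz constant, the worst-case rate loss has order exactly $\sqrt{\log(2m\nu)}$. For large $m\nu$, this loss comes from the linearity of the gain and not just from the certificate. The linear dependence on $\chi$ is also necessary.

## VI. CONCLUSIONS

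For RNNs with Lipschitz non-affine activations and a disturbance on every neuron, a convex design of static gains is within a size-independent factor of every admissible controller, in both incremental rate and overshoot. The order of the rate factor is sharp, although the numerical constants are not optimised.

The comparison does not cover the size of constrained feasibility regions or output feedback. It also excludes models containing identity neurons, such as the one identified in the case study of [1]. Theorem 5 shows that no such bound holds for that class in general.

## APPENDIX

### A. Proof of the main result

*Proof of Proposition 1.* Since $P$ is diagonal, (4) gives
$$\|\Delta x(k+1)\|_P\le\|W(A_K\Delta x(k)+\Delta w(k))\|_P\le\rho\|\Delta x(k)\|_P+\gamma\|W\Delta w(k)\|.$$
It also gives $\|(\Delta x,K\Delta x)\|\le\|\Delta x\|_P\le\gamma\|\Delta x\|$. Iterating proves the claim. $\square$

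The proof of Theorem 2 has three parts. Lemma 6 extracts vectors from an infeasible LMI. Lemma 7 uses them against arbitrary local strategies for one step. The last part chains these steps along a trajectory.

For parameters $(\bar\rho,\bar\gamma)$ in (3), write $N=\mathcal AQ+\mathcal BL$, where
$$\mathcal A=\begin{bmatrix}WA/\bar\rho\\ I\\0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}WB/\bar\rho\\0\\ I\end{bmatrix}$$
have $p=2n+n_u$ rows. Let $\mathcal B_j$ be the block column of $\mathcal B$ that multiplies $u_j$. We say that input $q$ *reads* neuron $r$ if entry $(q,r)$ is free in $\mathbb K$.

**Lemma 6.** If $\mathrm{LMI}(\bar\rho,\bar\gamma)$ is infeasible, there are vectors $y_1,\dots,y_p$ and unit vectors $g_1,\dots,g_n$ in a Euclidean space such that
$$\sum_l\mathcal B^{(l,q)}\langle y_l,g_r\rangle=0\quad\text{whenever $q$ reads $r$},\tag{7}$$
and the vector $\psi$ with entries $\psi^{(r)}=\sum_l\mathcal A^{(l,r)}\langle y_l,g_r\rangle$ satisfies
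$$\psi\ne0,\qquad \|y_r\|\le\psi^{(r)}\ \ (r\le n),\qquad\sum_{l>n}\|y_l\|^2\le\|\psi\|^2/\bar\gamma^2.\tag{8}$$

*Proof.* Homogenise (3) with a scalar variable $\tau$, replacing $\operatorname{diag}(Q,I)$ by $\operatorname{diag}(Q,\tau I)$ and $\bar\gamma^{-2}$ by $\tau\bar\gamma^{-2}$. The system remains infeasible, since any solution has $\tau>0$ and can be divided by $\tau$.

The range of a linear map of $(Q,L,\tau)$ therefore misses an open convex cone. By separation, a nonzero pair $(Z,\mu)$, with $Z\succeq0$ and $\mu\in\mathbb R^n_{\ge0}$, is orthogonal to that range.

Write $Z$ as the Gram matrix of $v_1,\dots,v_n,-y_1,\dots,-y_p$. The coefficients of $L$, $Q$ and $\tau$ give, respectively,
$$\sum_l\mathcal B^{(l,q)}\langle y_l,v_r\rangle=0\quad\text{whenever $q$ reads $r$},$$
$$2\sum_l\mathcal A^{(l,r)}\langle y_l,v_r\rangle=\|v_r\|^2+\|y_r\|^2+\mu^{(r)},\qquad\sum_{l>n}\|y_l\|^2=\bar\gamma^{-2}\sum_r\mu^{(r)}.$$

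If $v_r\ne0$, take $g_r=v_r/\|v_r\|$. Then $\psi^{(r)}>0$, and the arithmetic–geometric mean inequality gives $\psi^{(r)}\ge(\|y_r\|^2+\mu^{(r)})^{1/2}$. If $v_r=0$, then $y_r=0$ and $\mu^{(r)}=0$, and we take $g_r$ orthogonal to all the $y_l$.

This proves (7) and the inequalities in (8). If $\psi=0$, then all $v_r$ vanish, which forces $(Z,\mu)=0$, a contradiction. $\square$

**Lemma 7.** Let Assumption 2 hold, let $y_l$ and unit vectors $g_r$ satisfy (7), and define $\psi$ as above. For $\xi\in\{\pm1\}^n$, split into blocks $\xi_i$ like $x$, let
$$F(\xi)=F_0+\mathcal A\operatorname{diag}(\sigma)\xi+\sum_j\mathcal B_j\kappa_j(\xi).$$
Here $F_0\in\mathbb R^p$ and $\sigma\in\mathbb R^n$ are fixed, and each $\kappa_j$ is an arbitrary function of $(\xi_i)_{i\in\mathcal I_j}$. Then
$$\psi^\top\sigma\le\Gamma\max_\xi\sum_l\|y_l\|\,|F^{(l)}(\xi)|.$$

*Proof.* Delete the rows with $y_l=0$, and absorb $\|y_l\|$ into row $l$ of $F_0$, $\mathcal A$ and $\mathcal B$. We may then assume $\|y_l\|=1$ for all $l$. Put $\Theta=\max_\xi\|F(\xi)\|_1$.

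**1. Splitting $F$ into local terms.** In steps 1 and 2, $\mathbb E$ denotes the uniform average over $\xi$. Let
$$\mathcal U_i=\{i\}\cup\bigcup_{j:\,i\in\mathcal I_j}\mathcal I_j .$$
Then $|\mathcal U_i|\le1+\nu(\nu-1)\le\nu^2$, and $i'\in\mathcal U_i$ if and only if $i\in\mathcal U_{i'}$. Hence $\mathcal U_i$ meets $\mathcal U_{i'}$ for at most $\nu^4$ indices $i'$, including $i$ itself.

Greedily colour the subsystems with $\nu^4$ colours, so that subsystems of the same colour have disjoint sets $\mathcal U_i$. Renumber them so that each colour class is an interval, and define
$$G_i=\mathbb E[F\mid\xi_1,\dots,\xi_i]-\mathbb E[F\mid\xi_1,\dots,\xi_{i-1}].$$
Then $F=\mathbb EF+\sum_iG_i$ and $\mathbb EG_i=0$.

Terms of $F$ that do not involve $\xi_i$ contribute nothing to $G_i$. So $G_i$ depends only on the blocks in $\mathcal U_i$, and
$$G_i(\xi)\in T_i\xi_i+E_i,\qquad E_i=\sum_{j:\,i\in\mathcal I_j}\operatorname{Im}\mathcal B_j,\qquad\dim E_i\le m\nu,\tag{9}$$
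where $T_i$ is the $i$-th block column of $\mathcal A\operatorname{diag}(\sigma)$.

Let $\mathcal C_i$ be the convex hull of all differences $G_i(\xi)-G_i(\xi')$. It is symmetric, and it contains every $G_i(\xi)$ because $\mathbb EG_i=0$.

The sum of the $G_i$ over one colour is a difference of two conditional expectations of $F$, so its $\ell_1$ norm is at most $2\Theta$. Within one colour, the arguments of the $G_i$ can be chosen independently. The sum of the corresponding sets $\mathcal C_i$ therefore lies in the $\ell_1$ ball of radius $4\Theta$. Summing over colours,
$$\Big\|\sum_iz_i\Big\|_1\le4\nu^4\Theta\qquad\text{for all }z_i\in\mathcal C_i.\tag{10}$$

**2. Removing the dependence on the number of neurons.** Fix $i$, and give $X_i=\operatorname{span}\mathcal C_i$ the norm with unit ball $\mathcal C_i$. Choose an Auerbach basis $(h_a)$ of $X_i\cap E_i$. By Hahn–Banach, extend its biorthogonal functionals $h_a^*$ to $X_i$ with norm one. The map $\Pi z=\sum_ah_a^*(z)h_a$ projects onto $X_i\cap E_i$ and has norm at most $m\nu$.

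For each neuron $r$ of subsystem $i$, put $\hat G_r=\mathbb E[\xi^{(r)}G_i]\in X_i$. By (9), $\hat G_r$ equals the corresponding column of $T_i$ modulo $E_i$. Hence $G_i(\xi)-\sum_r\xi^{(r)}\hat G_r\in X_i\cap E_i$, and
$$G_i(\xi)=\sum_r\xi^{(r)}(I-\Pi)\hat G_r+\sum_ah_a^*(G_i(\xi))\,h_a.\tag{11}$$

All scalar coefficients in (11) lie in $[-1,1]$. Every signed sum of the vectors $(I-\Pi)\hat G_r$ equals $(I-\Pi)G_i(\xi)$ for some $\xi$, so it lies in $(1+m\nu)\mathcal C_i$. Every signed sum of the $h_a$ lies in $m\nu\,\mathcal C_i$.

Collect the vectors in (11), for all $i$, as the columns of a matrix $D$. Using (10) and $1+2m\nu\le3m\nu$, we obtain, for every $\xi$,
$$F(\xi)=\bar F+D\phi(\xi),\qquad\|\phi(\xi)\|_\infty\le1,\qquad\max_{\epsilon^{(a)}=\pm1}\|D\epsilon\|_1\le12m\nu^5\Theta,\tag{12}$$
where $\bar F$ is a constant vector.

**3. Gaussian rounding.** Let $\zeta$ now be a standard Gaussian vector, and set
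$$Y^{(l)}=\langle y_l,\zeta\rangle,\qquad\xi^{(r)}=\operatorname{sign}\langle g_r,\zeta\rangle .$$
Then $\mathbb E[Y^{(l)}\xi^{(r)}]=\sqrt{2/\pi}\,\langle y_l,g_r\rangle$.

By (7), the centred Gaussian vector $\mathcal B_j^\top Y$ is uncorrelated with all the variables $\langle g_r,\zeta\rangle$ on which $\kappa_j$ depends. It is therefore independent of $\kappa_j(\xi)$, and
$$\mathbb E[Y^\top F(\xi)]=\sqrt{2/\pi}\;\psi^\top\sigma.\tag{13}$$

Write $Y=Y'+Y''$, where $Y'$ is $Y$ clipped entrywise to $[-t,t]$. Clearly $\mathbb E[Y'^\top F]\le t\Theta$. Each entry of $Y''$ has mean zero and second moment
$$\frac2{\sqrt{2\pi}}\int_0^\infty s^2e^{-(s+t)^2/2}\,ds\le e^{-t^2/2}.$$
By (12) and Grothendieck's inequality in $L^2$,
$$\mathbb E[Y''^\top F]=\sum_{l,a}D^{(l,a)}\,\mathbb E[Y''^{(l)}\phi^{(a)}(\xi)]\le12m\nu^5K_G\,e^{-t^2/4}\,\Theta .$$

Take $t=2\sqrt{\log(12m\nu^5)}$. Then (13) gives $\psi^\top\sigma\le\sqrt{\pi/2}\,(t+K_G)\Theta$. Since $t>3.15$ and $K_G<1.783$, this is at most $2t\Theta=\Gamma\Theta$. $\square$

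*Proof of Theorem 2.* Let the law have rate $\rho$ and overshoot $\alpha$. Fix $\bar\rho>\chi\Gamma\rho$, and choose $\chi'>\chi$ such that
$$\beta:=\chi'\Gamma\rho/\bar\rho<1 .$$

**1. Two operating points for each neuron.** Difference quotients of a Lipschitz function are averages of its derivative. So $f^{(r)}$ has points of differentiability $t_r^+$ and $t_r^-$ whose derivatives differ by more than $2\lambda_r/\chi'$.

Put $D_r^\pm(h)=f^{(r)}(t_r^\pm+h)-f^{(r)}(t_r^\pm)$. There is $\varepsilon>0$ such that, for all $r$ and all $|h|\le\varepsilon$,
$$\lambda_r|h|/\chi'\le\tfrac12|D_r^+(h)-D_r^-(h)|\le\lambda_r|h|.\tag{14}$$

Choose $s\in(0,s_0]$ with $\|[A\ \ B]\|\,\alpha(s)\le\varepsilon$, and write $e(k)=A\Delta x(k)+B\Delta u(k)$. By (2), every pair of trajectories with $\|\Delta x(0)\|=s$ satisfies
$$\|e(k)\|\le\varepsilon\rho^k\le\varepsilon.\tag{15}$$
By causality, (2) and (15) also apply to finite pieces of trajectories.

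**2. Construction of the disturbance.** Suppose that $\mathrm{LMI}(\bar\rho,\bar\gamma)$ is infeasible, and take $y_l$, $g_r$ and $\psi$ from Lemma 6. At each time $k$, with the past fixed, we build a family of continuations indexed by $\xi\in\{\pm1\}^n$. They will satisfy
$$\Delta x(k)=c(k)+\operatorname{diag}(\sigma(k))\,\xi,\qquad\sigma(k)\ge0,\tag{16}$$
and the data of controller $j$ will depend on $\xi$ only through $(\xi_i)_{i\in\mathcal I_j}$.

At $k=0$, take $\hat x(0)=0$, $c(0)=0$ and $\sigma(0)=s\psi/\|\psi\|$. Then $\|\Delta x(0)\|=s$ for every $\xi$.

Once $\xi$ has been selected at time $k$, the inputs $u(k)$ and $\hat u(k)$ and the vector $e(k)$ are fixed, while $w(k)$ is still free. For each neuron $r$ separately, choose $w^{(r)}(k)$ so that
$$\big(A\hat x(k)+B\hat u(k)+w(k)\big)^{(r)}\in\{t_r^+,t_r^-\}.$$
The two choices give $\Delta x^{(r)}(k+1)=D_r^\pm(e^{(r)}(k))$. Label them by the new sign $\xi^{(r)}$, with $+1$ for the larger value. This gives (16) at time $k+1$, and (14) and (15) yield
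$$\lambda_r|e^{(r)}(k)|/\chi'\le\sigma^{(r)}(k+1)\le\lambda_r|e^{(r)}(k)|.\tag{17}$$
The quantities $x_i(k+1)$, $\hat x_i(k+1)$ and $w_i(k)$ depend only on the new block $\xi_i$. The required information property follows from Definition 1.

**3. Selection of the signs.** At time $k$, the map
$$F(\xi)=\mathcal A\Delta x(k)+\mathcal B\Delta u(k)=\big(We(k)/\bar\rho,\ \Delta x(k),\ \Delta u(k)\big)$$
has the form required by Lemma 7. Select a $\xi$ that attains the maximum in that lemma. By (8), the Cauchy–Schwarz inequality, (17) and (2),
$$\begin{aligned}\psi^\top\sigma(k)&\le\frac\Gamma{\bar\rho}\sum_r\psi^{(r)}\lambda_r|e^{(r)}(k)|+\frac{\Gamma\|\psi\|}{\bar\gamma}\|(\Delta x(k),\Delta u(k))\|\\&\le\frac{\chi'\Gamma}{\bar\rho}\,\psi^\top\sigma(k+1)+\frac{\Gamma\|\psi\|}{\bar\gamma}\,\alpha(s)\rho^k .\end{aligned}$$

Put $\Psi_k=\rho^{-k}\psi^\top\sigma(k)/\|\psi\|$. Then $\Psi_0=s$ and
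$$\Psi_k\le\beta\Psi_{k+1}+\Gamma\alpha(s)/\bar\gamma .$$
The sequence $\Psi_k$ is bounded, by (15) and (17). Iterating, we find that infeasibility implies
$$\bar\gamma\le\frac{\Gamma\,\alpha(s)}{(1-\beta)\,s}.\tag{18}$$

The right-hand side does not depend on $\bar\gamma$. So $\mathrm{LMI}(\bar\rho,\bar\gamma)$ is feasible for large $\bar\gamma$, and letting $\bar\rho\downarrow\chi\Gamma\rho$ proves item 1.

For item 2, take $\bar\rho=3\chi\Gamma\rho$ and $\chi'<3\chi/2$, so that $\beta<1/2$. With $\alpha(s)=\gamma s$, inequality (18) fails for $\bar\gamma=2\Gamma\gamma$. $\square$

*Proof of Corollary 3.* Only step 3 changes. The rows of $F$ belonging to subsystem $j$ depend only on $\Delta u_j(k)$ and $(\xi_i)_{i\in\mathcal I_j}$.

Let $\kappa_j$ be a value of $\Delta u_j(k)$ that minimises $\sum_l\|y_l\||F^{(l)}|$ over these rows. The minimum is attained because the function is polyhedral and nonnegative, and $\kappa_j$ can be chosen as a function of $(\xi_i)_{i\in\mathcal I_j}$.

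Apply Lemma 7 to these $\kappa_j$. At the resulting $\xi$, the centralised law gives a weighted sum at least as large. The rest of the proof is unchanged. $\square$

### B. Proof of Proposition 4

Any solution of (3) restricts to a solution of each local problem. Item 2 therefore follows from Theorem 2.

For item 1, let $\varphi_i(c)=\max\{e^{-b\operatorname{dist}(i,c)}-e^{-bR},0\}$ and $Z_i=\sum_c\varphi_i(c)$. Then $Z_i\ge\varphi_i(i)\ge1/2$. For adjacent $i$ and $l$,
$$\sum_c|\varphi_i(c)-\varphi_l(c)|\le(e^b-1)\sum_{\operatorname{dist}(i,c)\le R}e^{-b\operatorname{dist}(i,c)}\le(e^b-1)\big(Z_i+\tfrac12\big).$$
Hence $\|\omega_i-\omega_l\|_1\le4(e^b-1)$.

If $\omega_i(c)>0$, then $i$ and all its neighbours lie in the ball around $c$. The local inequality at $c$ implies $Q^c\prec I$, and so $\|N^c_{li}\|\le1$ for all $l,i$ in that ball.

The averaged variables give $N_{li}=\sum_c\omega_i(c)N^c_{li}$. Define also
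$$N'_{li}=\sum_c\sqrt{\omega_l(c)\omega_i(c)}\,N^c_{li}.$$
Multiply the rows and columns of each subsystem $i$ in the $c$-th local matrix by $\sqrt{\omega_i(c)}$, and sum over $c$. This shows that the first inequality in (3) holds with $N'$ in place of $N$. Equivalently, with $H=\operatorname{diag}(Q,I)$,
$$\|H^{-1/2}N'Q^{-1/2}\|<1 .$$

The blocks of $N-N'$ vanish except on edges. There they have norm at most $4(e^b-1)$, because $|z-\sqrt{zz'}|\le|z-z'|$ for $z,z'\ge0$. Thus $\|N-N'\|\le4(e^b-1)d_{\rm G}$.

Since $Q$ and $H$ both dominate $\gamma^{-2}I$, we obtain $\|H^{-1/2}NQ^{-1/2}\|<\eta$. With $P=Q^{-1}$, this reads
$$\rho^{-2}(WA_K)^\top P(WA_K)+I+K^\top K\prec\eta^2P .$$
Together with $P\prec\gamma^2I$, this is (4) for $\eta^2P$ with parameters $(\eta\rho,\eta\gamma)$. $\square$

### C. Proof of Theorem 5

**1.** Let $v=S\Delta x$ and $h=\|v\|_\infty$. Use $\hat u=0$ and
$$\Delta u^{(T)}=h\prod_{a\in T}\frac{v^{(a)}}h,$$
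with $\Delta u=0$ when $h=0$. By (5),
$$(A\Delta x+B\Delta u)^{(\theta,a)}=\rho h\,2^{-d}\prod_{a'=1}^d\Big(1+\theta^{(a')}\frac{v^{(a')}}h\Big).$$
These numbers are nonnegative, do not depend on $a$, and sum to $\rho h$ over $\theta$.

On subsystem 1, define the norm $\|x\|_*=\sum_\theta\max_a|x^{(\theta,a)}|$. Since $h\le\|\Delta x\|_*$ and the activations are 1-Lipschitz,
$$\|\Delta x(k+1)\|_*\le\rho\|\Delta x(k)\|_* .$$
Moreover $|\Delta u^{(T)}|\le h$, and the differences in the other subsystems vanish after one step. The law therefore has rate $\rho$ and constant overshoot.

For the lower bound, define $\Phi x=\sum_{\theta,a}x^{(\theta,a)}\theta\in\mathbb R^d$. Orthogonality of the monomials on $\{\pm1\}^d$ gives $\Phi B=0$ and $\Phi A=\rho dS$. Thus $\Phi A_K=\rho dS$ for every $K$.

Suppose $A_K^\top PA_K\prec\bar\rho^2P$ with $P\succ0$ diagonal. Equivalently, $A_KQA_K^\top\prec\bar\rho^2Q$ with $Q=P^{-1}$. Multiply by $\Phi$ and $\Phi^\top$ and take traces. On subsystem 1, the columns of $S$ have squared norm $1$ and those of $\Phi$ have squared norm $d$. Their other columns are zero. Therefore
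$$\rho^2d^2\operatorname{tr}Q_1\le\bar\rho^2d\operatorname{tr}Q_1,$$
that is, $\bar\rho\ge\rho\sqrt d$. In particular, $\rho_{\rm LMI}\ge\rho\sqrt d$.

If a gain $K$ has rate $\rho'$, apply Theorem 2 to the plant with matrices $(A_K,0)$, viewed as one subsystem with one inactive input. This gives $\rho\sqrt d\le\chi\Gamma(1,1)\rho'\le6.31\chi\rho'$.

**2.** For diagonal $K$, the matrix $A+BK$ has trace $2$, so its spectral radius is at least $1$. This gives $\rho_{\rm LMI}\ge1$, and shows that no such gain is stabilising when $\delta=0$.

With $e=A\Delta x+B\Delta u$, take $\hat u=0$, $\Delta u(0)=0$ and
$$\Delta u(k)=-(1-\delta)Be(k-1)\qquad(k\ge1).$$
This law is admissible. Since $B^2=I$, we have $e(k)=\Delta x(k)-(1-\delta)e(k-1)$.

Each entry of $\Delta x(k)$ is the corresponding entry of $e(k-1)$ multiplied by a number in $[1-2\delta,1]$. Hence $\|e(k)\|\le\delta\|e(k-1)\|$. Both $\|\Delta x(k)\|$ and $\|\Delta u(k)\|$ are at most $\|e(k-1)\|$, which proves the remaining claims. $\square$
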